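# Exact Forward Coins and Posterior Sampling for Unknown Diffusion Coefficients with a Sharp Regularity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact posterior sampling by thinning can be driven by coins whose biases encode the forward observables. We determine when such coins can be generated quickly for the equation $qu-\nabla\cdot(a\nabla u)=h$ in dimension $d\ge2$, given only point evaluations of the unknown coefficients. On the class of uniformly elliptic scalar coefficients $a$ with modulus of continuity $\omega$, an exact coin whose number of evaluations has an exponential tail exists if and only if $\omega(t)=O(1/\log(1/t))$. The same condition characterizes the existence of an exact posterior sampler, with exponential tails, that works for every prior on the class. The condition is weaker than Dini continuity. Neither the contrast nor the implied constant needs to be small, and the potential may change sign. The coin simulates a multiscale Schur-complement recursion by a subcritical branching process. The converse holds for all adaptive algorithms and follows from the growth of high-order Fourier coefficients of the forward map. We also show that independent coins for the values of $a$ lead to infinite expected work, even for smooth coefficients.

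## 1 Introduction

Recovering a diffusion coefficient from observations of an elliptic equation is a standard problem of Bayesian inversion (Stuart, 2010). Computations usually replace the equation by a discretization, which changes the posterior. Randomized debiasing can remove this error from posterior expectations (Agapiou et al., 2018), but it does not produce posterior draws. Bernoulli factories offer a route to exact draws. For a single coin of bias $p$, Keane and O'Brien (1994) showed that, away from the values 0 and 1, an $f(p)$-coin can be simulated exactly when $f$ is continuous. Nacu and Peres (2005) showed that the simulation can be *fast*, meaning that its cost has an exponential tail, exactly when $f$ is real analytic.

Deng and Yang (2026) convert coins for the forward observables into Gaussian likelihood coins, and thin a prior Poisson process into independent posterior draws. Their forward coins come from Poisson killing of Brownian motion, which handles an unknown source or nonnegative potential. They leave open the cases of unknown diffusion coefficients and sign-changing potentials.

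Several Monte Carlo methods treat variable diffusion under regularity assumptions. The walk-on-spheres method of Sawhney et al. (2022) needs a twice differentiable coefficient. For operators in nondivergence form, Bally and Kohatsu-Higa (2015) obtain unbiased parametrix estimators for Hölder coefficients. Blanchet and Zhang (2020) sample smooth multivariate diffusions exactly at infinite expected cost, and Blanchet, Jin and Liu (2026) give exact samplers for diffusions and bridges by a construction related to the parametrix. Query lower bounds for *approximate* solution appear in Heinrich (2006) and Mourrat (2019). These works do not determine how much regularity an exact coin requires in divergence form.

We answer this question in the sense of Nacu and Peres. Fast exact coins, and fast exact posterior samplers, exist precisely for *log-Hölder* moduli:

$$\sup_{0<t<1/2}\omega(t)\log(1/t)<\infty. \tag{1.1}$$

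Every Dini modulus satisfies (1.1), because $\omega(t)\log(1/t)\le\int_t^1\omega(r)\,dr/r$. The converse fails. At the threshold, the kernel $\omega(|z|)|z|^{-d}$ that dominates the usual frozen-coefficient expansion is not integrable.

The construction eliminates fine scales by Schur complements in a wavelet decomposition, as in numerical homogenization (Brewster and Beylkin, 1995; Dorobantu and Engquist, 1998). One step eliminates all dyadic levels between $K$ and $\nu K$, for a large constant $\nu$. We control a step by working in $L^p$ with $p$ proportional to $K$, a device familiar from Yudovich (1963). Bernoulli factories then turn the analytic cancellations into almost-sure bounds. The steps are linked by a nonlinear recursion, which we represent by branching in the spirit of McKean (1975).

For the converse, we encode independent signs in the coefficient at scale $2^{-K}$, so that an algorithm becomes a decision tree. Fourier growth is an established source of lower bounds for decision trees (O'Donnell, 2014; Sherstov et al., 2023). The new step is to compute it for the elliptic forward map, at order about $\log K$, on configurations of points arranged in a binary hierarchy.

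**Contributions and scope.** The main result is the characterization in Theorem 2.3. Theorem 5.4 shows in addition that the independent coefficient coins used by Deng and Yang cannot handle a diffusion coefficient at finite expected cost. Work is measured by the number of coefficient evaluations. Arithmetic and sampling from explicitly known distributions are not charged. The constants are large, and we make no claim of practical efficiency.

Section 2 states the characterization and reduces it to forward coins. Section 3 collects operations on bounded estimators. Section 4 constructs the coins, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Posterior sampling from coefficient queries

This section fixes the computational model and separates the Bayesian part of the argument from the elliptic part.

### 2.1 Elliptic observables and query algorithms

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and consider

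$$qu-\nabla\cdot(a\nabla u)=h\quad\text{on }\mathbb T. \tag{2.1}$$

A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. Fix $\Lambda\ge2$. Let $\mathbb X_\omega$ be the set of triples $\theta=(a,q,h)$ of real Borel functions such that

$$\Lambda^{-1}\le a\le\Lambda,\qquad |a(x)-a(x')|\le\omega(|x-x'|),\qquad |q|,|h|\le\Lambda,$$

and such that $q-\nabla\cdot a\nabla:H^1\to H^{-1}$ has an inverse of norm at most $\Lambda$. The last condition is automatic if $q\ge\Lambda^{-1}$, but it also allows indefinite problems. The solution $u_\theta$ is continuous by the De Giorgi–Nash theorem.

**Definition 2.1 (Fast estimator).** A *query algorithm* is a Borel randomized procedure that adaptively chooses points $x$, receives $\theta(x)$, and stops almost surely after $N$ queries. It is an *estimator of range $r$* for $F(\theta)$ if its output satisfies $|Y|\le r$ and $\mathbb EY=F(\theta)$ for every $\theta$. It is *fast* if, for some $\varepsilon>0$, we have $\mathbb Ee^{\varepsilon N}\le2$ for all $\theta$. For a family of algorithms indexed by points or scales, $\varepsilon$ must also be independent of the index.

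By randomized rounding, an estimator of range $r$ for $u_\theta(s)$ is equivalent to a *forward coin* of bias $\frac12(1+u_\theta(s)/r)$.

Suppose that a procedure makes $\tau$ calls to fast routines, each with fresh randomness. Markov's inequality for the first $n$ calls gives

$$\mathbb P(N>2n/\varepsilon)\le\mathbb P(\tau>n)+(2/e^2)^n. \tag{2.2}$$

Thus the procedure is fast whenever $\tau$ has a uniformly exponential tail.

We also use the following result of Nacu and Peres (2005, Theorem 2 and Proposition 21).

> **(NP)** If $f$ is real analytic on a closed interval $I\subset(0,1)$ and takes values in $(0,1)$, then an $f(p)$-coin can be simulated from $p$-coins, and the number of tosses has an exponential tail uniformly in $p\in I$.

### 2.2 The regularity threshold

Given sensors $s_j$, data $y_j$ and noise levels $\sigma_j>0$, put

$$L(\theta;y)=\exp\Big\{-\sum_{j=1}^J\frac{(u_\theta(s_j)-y_j)^2}{2\sigma_j^2}\Big\},\qquad d\mu^y\propto L(\cdot\,;y)\,d\mu_0.$$

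Here the prior $\mu_0$ is the law of a jointly measurable random field with values in $\mathbb X_\omega$.

**Definition 2.2 (Exact posterior sampler).** An *exact posterior sampler* is a query algorithm with access to independent draws $\theta_1,\theta_2,\ldots$ from $\mu_0$. It returns an index $i$ such that $\theta_i\sim\mu^y$. The same algorithm must work for every prior on $\mathbb X_\omega$.

**Theorem 2.3 (Sharp threshold for fast exact sampling).** Let $d\ge2$ and let $\omega$ be a modulus.

1. If (1.1) holds, then $u_\theta(s)$ has a fast estimator of bounded range on $\mathbb X_\omega$ for every $s$. A fast exact posterior sampler exists for all sensors, data and noise levels.
2. If (1.1) fails, then for every $s$, every estimator of bounded range for $u_\theta(s)$ has an input $\theta$ with $\mathbb Ee^{\varepsilon N}=\infty$ for all $\varepsilon>0$. There is a problem with one observation for which every exact posterior sampler has a prior with the same property.

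*Proof.* The assertions about $u_\theta(s)$ are Theorems 4.5 and 5.3. We deduce those about the posterior.

Assume (1.1), and enlarge the range so that $r\ge\max_j|y_j|$. Each factor of $L$ has the form $e^{-t(p-\tilde y)^2}$, where $p$ is the bias of a forward coin and $\tilde y\in[0,1]$. The factory of Deng and Yang (2026, Theorem 3.2) turns a $\operatorname{Poisson}(t)$ number of pairs of $p$-coins into a coin of bias $ce^{-t(p-\tilde y)^2}$, with $c>0$ independent of $p$. Taking products gives a fast coin whose bias is proportional to $L$ and bounded below on $\mathbb X_\omega$. The first accepted candidate has law $\mu^y$, and (2.2) shows that the sampler is fast.

Now suppose that (1.1) fails. Take $J=1$, $y_1=2$ and $\sigma_1=1$, and suppose that some sampler has an exponential tail for each prior. Let $\theta=(a,1,\cos2\pi x_1)$, so that $|u_\theta|\le1$ by the maximum principle. Using fair bits, simulate the prior that gives equal weight to $\theta$ and $(1,1,0)$. The sampler selects $\theta$ with probability $g(u_\theta(s_1))$, where

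$$g(t)=\frac{e^{-(t-2)^2/2}}{e^{-(t-2)^2/2}+e^{-2}}.$$

This function is analytic and $g'>0$ on $[-1,1]$. Apply (NP) to $\frac12+\frac14g^{-1}$. The result is an estimator of bounded range for $u_\theta(s_1)$ with an exponential tail for each $a$, contrary to Theorem 5.3. ∎

The likelihood coin in this proof can also be used in the Poisson thinning of Deng and Yang.

## 3 Bounded estimators for integral operators

A product of estimators has the product of their ranges, even when its mean is much smaller. The next lemma recovers such cancellations at bounded cost.

**Lemma 3.1 (Compression).** Let a fast family of routines return a real weight $Y$ with $|Y|\le r$, together with a mark $Z$. Let $0<m\le r$ be known, with $r/m$ bounded over the family.

1. If $|\mathbb EY|\le m$, then $\mathbb EY$ has a fast estimator of range $4m$.
2. If $\mathbb E|Y|\le m$, then a fast routine returns $(Y',Z')$ with $|Y'|\le8m$ and $\mathbb E[Y'f(Z')]=\mathbb E[Yf(Z)]$ for every bounded $f$.

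*Proof.* If $r>4m$, rounding gives a coin of bias $p=\frac12(1+\mathbb EY/r)\in[3/8,5/8]$. Apply (NP) to $2p-\frac12$ and return $\pm r/2$. This halves the range and preserves the mean. A bounded number of repetitions proves part 1.

For part 2, let $\tilde Y=Y$ if $|Y|\ge m$. Otherwise let $\tilde Y=\pm m$, with conditional mean $Y$. Then $m\le|\tilde Y|\le r$ and $\mathbb E|\tilde Y|\le2m$. Draw copies of $(\tilde Y,Z)$, accepting each with probability $|\tilde Y|/r\ge m/r$. Return the first accepted mark. For the weight, multiply the accepted sign by an independent estimator of $\mathbb E|\tilde Y|$ of range $8m$, given by part 1. ∎

For arrays, apply part 1 to each entry, and in part 2 include a uniformly chosen entry in the mark. This changes the constants by a factor depending only on the size of the array. We will also use that the average of $n$ independent estimates of range $r$ satisfies

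$$\mathbb E|\bar Y|\le|\mathbb EY|+Crn^{-1/2}. \tag{3.1}$$

Given a scale $K$, put $\rho(z)=(1+2^K|z|)^{d+1}$. Then $\rho(z+z')\le\rho(z)\rho(z')$. Let $A$ act on $\mathbb R^{d+1}$-valued functions on $\mathbb T$, and let $|\cdot|$ denote the operator norm of a matrix.

**Definition 3.2 (Walks and envelopes).** The operator $A$ has a *walk of size $r$* if a fast routine, given $x$, returns a matrix $Y$ and a point $z$ such that

$$\mathbb E[Yf(z)]=Af(x)\quad\text{for all bounded }f,\qquad |Y|\rho(x-z)^3\le r.$$

It has *envelope $\pi$* if its kernel $A(x,x')$ has a fast estimator of range $\pi(x-x')$, where $\pi$ is a known even function.

Importance sampling and submultiplicativity of $\rho$ give the following rules.

- **Sums.** Sizes add and envelopes add: select one term with probability proportional to its bound. By (2.2), an infinite sum is allowed if its $j$th term makes $O(j+1)$ calls and the bounds decay geometrically.
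- **Products.** Sizes multiply and envelopes convolve.
- **Conversion.** An envelope $\pi$ gives walks of size $\int\pi\rho^3$ for $A$ and $A^*$, each making one call to the kernel estimator.
- **Mixed products.** If $A$ has a walk of size $r$ and $A'$ has envelope $r'\rho^{-3}$, then $AA'$ has envelope $rr'\rho^{-3}$.

## 4 Multiscale forward coins for log-Hölder coefficients

Assume (1.1) throughout this section. We choose three parameters in order: a large integer $\nu\ge3(d+1)$, a small $\eta>0$, and a large integer $K_0$. Constants $C$ depend only on $d,\Lambda,\omega$. Constants $M$ may also depend on $\nu$. Neither depends on $\eta$ or on the scale $K\ge K_0$.

### 4.1 Exact elimination of fine scales

Let $\mathcal H=\{(\nabla v,v):v\in H^1\}\subset L^2(\mathbb T;\mathbb R^{d+1})$. Put $\mathbf a=\operatorname{diag}(aI_d,q)$, $\mathbf h=(0,h)$ and $w=(\nabla u,u)$. Equation (2.1) becomes

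$$\langle f,\mathbf aw\rangle=\langle f,\mathbf h\rangle\qquad(f\in\mathcal H). \tag{4.1}$$

Define

$$\kappa_k(z)=2^{kd}(1+2^k|z|)^{-d-1},\qquad\lambda_k(z)=2^{kd}(1+2^k|z|)^{-7(d+1)}.$$

The following standard wavelet facts are proved in Appendix A.

**Lemma 4.1.** There are mutually orthogonal finite-rank projections $P_k$, $k\ge0$, summing to the orthogonal projection onto $\mathcal H$, and operators $\mathcal R_K$. All have smooth known kernels and satisfy the following.

1. $|P_k(x,x')|\le C\lambda_k(x-x')/(1+2^k|x-x'|)$. The last row and last column are bounded by $C2^{-k}\lambda_k(x-x')$.
2. For every finite set $I$, the sum $P_I=\sum_{k\in I}P_k$ satisfies $\|P_I\|_{p\to p}\le Cp$ for $2\le p<\infty$.
3. $|\mathcal R_K(x,x')|\le C\lambda_K(x-x')$. Moreover, $\mathcal R_KP_k=P_k$ for $k\le K$, $P_k\mathcal R_K=0$ for $k>K$, and $\mathcal R_{K'}\mathcal R_K=\mathcal R_K$ for $K'\ge K+3$.

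If $f\in\operatorname{ran}P_{>K}$, its last component has norm at most $C2^{-K}\|f\|_2$. Hence $\langle f,\mathbf af\rangle\ge\|f\|_2^2/(2\Lambda)$ when $K_0$ is large. For $I\subset(K,\infty)$, let $\mathcal G_I$ be the inverse of $P_I\mathbf aP_I$ on $\operatorname{ran}P_I$, extended by zero. Its $L^2$ norm is at most $2\Lambda$.

The basic operators are $E_k=P_k\mathbf a-aP_k$. By concavity and (1.1), $\omega(|z|)\le C(1+2^k|z|)/k$ for $k\ge1$. Therefore

$$E_k(x,x')=P_k(x,x')\{\mathbf a(x')-a(x)I\},\qquad |E_k(x,x')|\le Ck^{-1}\lambda_k(x-x'). \tag{4.2}$$

This kernel is computed from two queries.

Fix $K\ge K_0$ and put $K'=\nu K$. We call $(K,K']$ the *window*. Write $\Pi=P_{(K,K']}$, $G=\mathcal G_{(K,K']}$ and $R=\mathcal R_K$, and define

$$U=R-G\mathbf aR,\qquad S=R^*\mathbf aG\mathbf aR,\qquad X=R-\mathcal G_{>K}\mathbf aR,\qquad\Gamma=R^*\mathbf a\mathcal G_{>K}\mathbf aR.$$

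Thus $\Gamma$ records the effect of all finer scales, and $S$ records the effect of the window alone. A prime denotes the same object at scale $K'$. Since $P_k\mathbf aR=E_kR$ for $k>K$, we have $\|\Gamma\|_{2\to2}\le C\sum_{k>K}k^{-2}\le C/K$. We may therefore define

$$W=(I-G\Gamma')^{-1}U.$$

**Lemma 4.2 (Scale recursion).** We have $R'W=W$, $X=X'W$, and

$$\Gamma=S+\sum_{j\ge0}U^*\Gamma'(G\Gamma')^jU. \tag{4.3}$$

The same identities hold if all levels above some $K''\ge K'$ are discarded.

*Proof.* By coercivity, $Xf$ is the unique element of $Rf+\operatorname{ran}P_{>K}$ annihilated by $P_{>K}\mathbf a$. Also $R^*\mathbf aX=R^*\mathbf aR-\Gamma$.

Since $W=U+G\Gamma'W$, the range of $W-R$ lies in $\operatorname{ran}\Pi$. Thus $R'W=W$ and $X'Wf\in Rf+\operatorname{ran}P_{>K}$. Using $\Pi R'^*=\Pi$, $\Pi\mathbf aU=0$ and $\Pi\mathbf aG=\Pi$, we get

$$\Pi\mathbf aX'W=\Pi(\mathbf a-\Gamma')W=0.$$

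Together with $P_{>K'}\mathbf aX'=0$, this proves $X=X'W$. Finally, $R^*=R^*R'^*$ gives

$$\Gamma=R^*\mathbf aR-R^*(\mathbf a-\Gamma')W=S+(R^*-R^*\mathbf aG)\Gamma'W=S+U^*\Gamma'W.$$

Expanding $W$ gives (4.3). Discarding the levels above $K''$ changes none of these steps. ∎

### 4.2 Simulation of one window

A window contains an unbounded number of levels, but it can be simulated at a cost independent of $K$. Put $E=\sum_{K<k\le K'}E_k$ and $B=a^{-1}E$.

**Lemma 4.3.** For $2\le p<\infty$ we have $\|E\|_{p\to p}\le Cp/K$. If $K_0$ is large, then $G$ has a walk of size $MK$, and $U$ has envelope $\pi_U=M2^{Kd}\rho^{-3}$.

*Proof.* Let $a_K$ be a mollification of $a$ at scale $2^{-K}$. Then $|a-a_K|\le C/K$ and $|\nabla a_K|\le C2^K/K$. Decompose

$$E=\Pi(\mathbf a-aI)+[\Pi,a_K]+[\Pi,a-a_K].$$

By Lemma 4.1, the three terms have $L^p$ norms at most $C2^{-K}$, $CK^{-1}\sum_{k>K}2^{K-k}$ and $Cp/K$. This proves the first assertion. In particular, $\|B\|_{p\to p}\le C_1p/K$.

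By (4.2), $B$ has envelope $\pi=CK^{-1}\sum_{K<k\le K'}\lambda_k$. We have $\int\pi\rho^6\le M_0$ for some $M_0\ge1$ depending on $\nu$. Hölder's inequality gives $\|B\|_{p\to\infty}\le M2^{K'd/p}$.

Choose $p=K/(4C_1M_0)$, which is at least 2 for large $K_0$. Then $2^{K'd/p}$ does not depend on $K$. For every $n\ge1$,

$$\sup_x\int|B^n(x,z)|\,dz\le C\|B\|_{p\to\infty}\|B\|_{p\to p}^{n-1}\le M(4M_0)^{-n}.$$

Also $\int|B^n(x,z)|\rho(x-z)^6\,dz\le M_0^n$. By Cauchy–Schwarz,

$$\int|B^n(x,z)|\rho(x-z)^3\,dz\le M2^{-n}. \tag{4.4}$$

We now turn (4.4) into an almost-sure bound. Draw $z$ with density proportional to $(\pi^{*n}\rho^3)(x-z)$. Average $n'$ independent estimates of $B^n(x,z)$, multiply by $\rho(x-z)^3$, and divide by the density. By (3.1), the resulting weight satisfies

$$|Y|\le M_0^n,\qquad\mathbb E|Y|\le M2^{-n}+CM_0^n(n')^{-1/2}.$$

Fix $n$ and then $n'$ large, independently of $K$. Apply Lemma 3.1(2) and divide the new weight by $\rho(x-z)^3$. This gives a walk of size $1/2$ for $B^n$. Hence

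$$(I+B)^{-1}=\sum_{0\le i<n}(-B)^i\sum_{j\ge0}(-B)^{nj}$$

has a walk of size $M$.

Finally, $E=\Pi\mathbf a-a\Pi$ gives $EG=\Pi-aG$ and $EU=a(R-U)$. Therefore

$$G=(I+B)^{-1}a^{-1}\Pi,\qquad U=(I+B)^{-1}R.$$

The operator $\Pi$ has a walk of size $CK'$, and $R$ has envelope $C2^{Kd}\rho^{-3}$. The product rules complete the proof. ∎

### 4.3 A branching estimator for all finer scales

Put $K_m=\nu^mK_0$. A subscript $m$ on $\Pi,G,R,U,W,X,\Gamma$ refers to $K=K_m$.

**Proposition 4.4.** The parameters can be chosen so that $\Gamma_m$ has envelope $\eta K_m^{-1}\kappa_{K_m}$, with estimators that are fast uniformly in $m$.

*Proof.* Fix $K=K_m$, and write $\kappa=\kappa_K=2^{Kd}\rho^{-1}$ and $\kappa'=\kappa_{K'}$. Suppose for now that a routine for $\Gamma'$ with envelope $\eta\kappa'/K'$ is available. We estimate each term of (4.3), and then close the recursion.

For $|z|\le2^{-K}$ we have $\rho\le C$. Elsewhere on the torus, $\kappa'\rho^3\le C2^{3(d+1)K-K'}\le C$. Hence

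$$\int\kappa'\rho^3\le C. \tag{4.5}$$

Put $V=R-U=GER$. Since $\|R(\cdot,x)\|_2\le C2^{Kd/2}$ and $S=(ER)^*G(ER)$, Lemma 4.3 gives

$$\|V(\cdot,x)\|_2\le CK^{-1}2^{Kd/2},\qquad|S(x,x')|\le CK^{-2}2^{Kd}. \tag{4.6}$$

*The term $S$.* For $k$ in the window, $P_k\mathbf aU=0$ and $P_kR=0$, so $E_kU=aP_kV$. Consequently,

$$S=R^*\mathbf aV=\sum_{K<k\le K'}R^*E_k^*\,a^{-1}E_kU.$$

There are fewer than $\nu K$ terms, and each contains two walks of size $C/K$. Thus $S$ has envelope $MK^{-1}2^{Kd}\rho^{-3}\le MK^{-1}\kappa$. Taking the geometric mean of the first of these bounds and (4.6) gives

$$|S(x,x')|\le MK^{-3/2}\kappa(x-x').$$

For any fixed $\nu$ and $\eta$, and $K_0$ large, Lemma 3.1(1) therefore gives $S$ the envelope $\frac12\eta K^{-1}\kappa$. The compression ratio is $O(M/\eta)$, uniformly in $K,x,x'$.

*The term $j=0$.* For $f,g\ge0$, submultiplicativity of $\rho$, Young's inequality and (4.5) give

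$$\iint f(z)\kappa'(z-z')g(z')\,dz\,dz'\le\frac{C\,\|\rho(\cdot-x)f\|_2\,\|\rho(\cdot-x')g\|_2}{\rho(x-x')}. \tag{4.7}$$

Let $\bar U$ be an average of $n$ independent kernel estimates of $U$, and put $f_x(z)=\mathbb E|\bar U(z,x)|$. By (3.1),

$$f_x(z)\le|R(z,x)|+|V(z,x)|+Cn^{-1/2}\pi_U(z-x).$$

We have $|V|\le M2^{Kd}\rho^{-3}$. With weights centered at $x$, (4.6) then gives

$$\|\rho V(\cdot,x)\|_2^2\le\|V(\cdot,x)\|_2\,\|\rho^2V(\cdot,x)\|_2\le MK^{-1}2^{Kd}.$$

For $n$ and $K_0$ large in terms of $\nu$, it follows that

$$\|\rho(\cdot-x)f_x\|_2\le C2^{Kd/2}. \tag{4.8}$$

The constant in (4.8) does not depend on $\nu$.

We want to estimate

$$(U^*\Gamma'U)(x,x')=\iint U(z,x)^\top\Gamma'(z,z')U(z',x')\,dz\,dz'.$$

Draw $(z,z')$ with density proportional to $\pi_U(z-x)\kappa'(z-z')\pi_U(z'-x')$. Using independent averages, let $Y$ be the array $\kappa'(z-z')\,\bar U(z,x)\otimes\bar U(z',x')$ divided by this density. By (4.7) and (4.8),

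$$|Y|\le M\kappa(x-x'),\qquad\mathbb E|Y|\le C\kappa(x-x').$$

Apply Lemma 3.1(2). Only then make one call to estimate $\Gamma'(z,z')/\kappa'(z-z')$ at the selected mark, and contract the result with the new weight. This gives the envelope $C\eta(\nu K)^{-1}\kappa$. Fix $\nu$ so large that it is at most $\frac14\eta K^{-1}\kappa$.

*The terms $j\ge1$.* By (4.5), $\Gamma'$ has a walk of size $C\eta/K'$, so $G\Gamma'$ has a walk of size $M\eta$. The product rules and $\kappa*\kappa\le C\kappa$ give the $j$th term the envelope $(M\eta)^j\eta K^{-1}\kappa$, after enlarging $M$. It makes $j+1$ calls to the routine for $\Gamma'$. Fix $\eta$ with $M\eta\le1/16$. Then the envelope is at most $4^{-j-1}\eta K^{-1}\kappa$. Now fix $K_0$ large enough for all the preceding steps.

These bounds define the following recursive routine.

> **Algorithm 1: estimator for $\Gamma_m(x,x')$.** Choose one of these mutually exclusive actions.
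>
> 1. With probability $1/2$, return twice the estimate of $S(x,x')$.
> 2. With probability $4^{-j-1}$ for each $j\ge0$, return $4^{j+1}$ times the estimate of the $j$th term of (4.3). Use independent runs of Algorithm 1 at index $m+1$ for its $j+1$ calls.
> 3. With the remaining probability $1/6$, return zero.

*Termination and cost.* The recursive calls form a Galton–Watson tree. The offspring distribution has an exponential tail and mean $\sum_{i\ge1}i4^{-i}=4/9$. The tree has more than $n$ vertices only if the first $n$ offspring counts sum to at least $n$, so its size has an exponential tail. The number of calls to nonrecursive routines is at most a constant times this size. By (2.2), the algorithm is fast, uniformly in $m$. Its output obeys the stated envelope, by induction on the finite tree.

*Exactness.* Modify the algorithm to return zero at index $n>m$. By Lemma 4.2 and backward induction, its mean is the kernel of $R_m^*\mathbf a\mathcal G_{(K_m,K_n]}\mathbf aR_m$. Galerkin approximations of a coercive problem converge, so $\mathcal G_{(K_m,K_n]}\to\mathcal G_{>K_m}$ strongly. The kernel therefore converges pointwise to $\Gamma_m(x,x')$. Almost surely, the modified and original outputs agree for large $n$. Bounded convergence proves that Algorithm 1 is unbiased. ∎

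### 4.4 Assembly of the forward coin

**Theorem 4.5 (Fast forward coin).** Under (1.1), $u_\theta(s)$ has a fast estimator of bounded range, uniformly in $\theta\in\mathbb X_\omega$ and $s\in\mathbb T$.

*Proof.* All parameters are now fixed, and constants may depend on them. By Proposition 4.4 and its proof, $G_m\Gamma_{m+1}$ has a walk of size at most $1/2$. Thus $W_m$ has envelope $M\kappa_{K_m}$, and $(I-G_m\Gamma_{m+1})^{-1}G_m$ has a walk of size $MK_m$.

Put $w_m=P_{\le K_m}w$ and $g_m=X_m^*\mathbf h$. Testing (4.1) with $X_mf$, for $f\in\operatorname{ran}P_{\le K_m}$, gives

$$P_{\le K_m}(\mathbf a-\Gamma_m)w_m=P_{\le K_m}g_m. \tag{4.9}$$

*The source.* Lemma 4.2 gives $\Pi_nX_m=\Pi_nW_n\cdots W_m$ for $n\ge m$. Since $X_m=R_m+\sum_{n\ge m}\Pi_nX_m$,

$$g_m=R_m^*\mathbf h+\sum_{n\ge m}W_m^*\cdots W_n^*\Pi_n\mathbf h.$$

Only the last column of $\Pi_n$ acts on $\mathbf h$. The $n$th term therefore has a pointwise estimator of range $CM^{n-m+1}2^{-K_n}$, using $O(n-m+1)$ calls. By the sum rule, $g_m(x)$ has a fast estimator whose range is bounded uniformly in $m$.

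*The coarsest scale.* The operator $A=P_{\le K_0}(\mathbf a-\Gamma_0)$ on $\operatorname{ran}P_{\le K_0}$ is a symmetric matrix of fixed dimension $D$. In a fixed orthonormal basis, its entries and the coordinates of $P_{\le K_0}g_0$ are integrals of bounded quantities that we can estimate. They thus have fast estimators of bounded range.

The projection of $\mathbf aX_0f$ onto $\mathcal H$ is $Af$. The invertibility assumption gives

$$\|Af\|_2\ge\Lambda^{-1}\|X_0f\|_2\ge\Lambda^{-1}\|f\|_2.$$

For a small fixed $t>0$, the matrix $H=I-tA^2$ therefore has norm at most $1-t\Lambda^{-2}$. Fix $n$ so that all entries of $H^n$ are at most $1/(8D)$ in absolute value. Lemma 3.1(1) gives a fast estimator of $H^n$ of norm at most $1/2$. The identity

$$A^{-1}=tA\sum_{0\le i<n}H^i\sum_{j\ge0}H^{nj}$$

and (4.9) now give a fast estimator of bounded range for $w_0(x)$.

*Reconstruction.* Apply $G_m$ to (4.9) at index $m+1$. Since $G_m\mathbf aw_{m+1}=w_{m+1}-U_mw_m$, we obtain

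$$w_{m+1}=W_mw_m+(I-G_m\Gamma_{m+1})^{-1}G_mg_{m+1}.$$

As $K_m=\nu^mK_0$, induction gives an estimator for $w_m(x)$ of range $M_1^{m+1}$ that makes $O(m+1)$ calls to fast routines. Finally, $u(s)$ is the last component of

$$w_0(s)+\sum_{m\ge0}\Pi_mw_{m+1}(s).$$

By the bound on the last row of $P_k$, the last component of the $m$th term has an estimator of range $C2^{-K_m}M_1^{m+2}$. These bounds decay faster than geometrically. The series for $u$ converges uniformly, and the sum rule finishes the proof. ∎

The same proof treats Darcy's equation, with $q=0$ and with $u$ and $h$ of mean zero. One deletes the constants from $\mathcal H$, and invertibility follows from the Poincaré inequality. Even reflection of $a$ and odd reflection of $h$ then cover the homogeneous Dirichlet problem on a cube.

### 4.5 Lazy access to random series

For series priors, exact values of $a$ are not needed. Let $q\ge\Lambda^{-1}$ and $h$ be known and bounded, and let

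$$a=a_0+\sum_\ell\alpha_\ell f_\ell,\qquad\alpha_\ell>0,\qquad\alpha=\sum_\ell\alpha_\ell<a_0.$$

Here the $f_\ell$ are random functions with $|f_\ell|\le1$ and known Lipschitz bounds $\vartheta_\ell>0$.

**Corollary 4.6.** If $\omega(t)=\sum_\ell\alpha_\ell\min\{2,\vartheta_\ell t\}$ satisfies (1.1), then the posterior can be sampled exactly, and the number of individual values $f_\ell(x)$ inspected has an exponential tail.

*Proof.* Enlarge $\Lambda$ so that $[a_0-\alpha,a_0+\alpha]\subset[\Lambda^{-1},\Lambda]$. The construction uses $a$ only through estimators of $a(x)$, $1/a(x)$ and $a(x')-a(x)$. The first two need bounded range, and the third needs range $\omega(|x-x'|)$.

For the first, select $\ell$ with probability $\alpha_\ell/\alpha$ and return $a_0+\alpha f_\ell(x)$. For the second, apply the sum rule to $1/a=\Lambda^{-1}\sum_{j\ge0}(1-a/\Lambda)^j$. For the third, apply the sum rule to $\sum_\ell\alpha_\ell\{f_\ell(x')-f_\ell(x)\}$, which inspects one term at two points. ∎

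For example, the corollary applies when $\alpha_\ell\propto\ell^{-2}$ and $\vartheta_\ell=2^\ell$. In this case $\omega(2^{-k})\asymp1/k$, so the Dini integral diverges.

## 5 Sharp lower bounds for adaptive algorithms

The obstruction already appears for $q=1$ and $h=\cos2\pi x_1$. Fix these functions and a sensor $s$, and write $F(a)=u(s)$.

### 5.1 Expansion at a locally constant coefficient

Let $a_*$ be smooth, positive, and constant on some ball. Constants in this section may depend on $a_*$ and $s$. Let $u_*$ be the corresponding solution, and let $v_*>0$ be the Green function with pole $s$. Their equations show that neither is constant on any open set. We can therefore choose a point of the ball, different from $s$, where both gradients are nonzero.

Take a plane containing the two gradients. Let $\Xi$ be the reflection of this plane that exchanges their directions, extended by zero. This is where $d\ge2$ is used. The matrix $\Xi$ is symmetric and traceless, and $\Xi^3=\Xi$. On a small closed dyadic cube $Q$ inside the ball, with $s\notin Q$,

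$$\nabla v_*\cdot\Xi\nabla u_*\ge c>0. \tag{5.1}$$

Define $Tf=\nabla(1-\nabla\cdot a_*\nabla)^{-1}\nabla\cdot f$, a bounded operator on $L^2$. Let $b$ be supported in $Q$. The solution for $a_*+b$ satisfies $\nabla u=\nabla u_*+Tb\nabla u$ and $u(s)-u_*(s)=-\int b\nabla v_*\cdot\nabla u$. For small $\|b\|_\infty$, it follows that

$$F(a_*+b)=F(a_*)-\sum_{j\ge1}F_j(b),\qquad F_j(b)=\int_Q\nabla v_*\cdot b(Tb)^{j-1}\nabla u_*, \tag{5.2}$$

and $|F_j(b)|\le(C\|b\|_\infty)^j$.

On $Q\times Q$, the Green function differs from the constant-coefficient fundamental solution by a smooth function. Off the diagonal, with $z=x-x'$ and $\hat z=z/|z|$,

$$T(x,x')=T_0(z)+O(|z|^{1-d}),\qquad T_0(z)=c_0|z|^{-d}(d\hat z\hat z^\top-I),\qquad c_0>0. \tag{5.3}$$

Fix a nonzero smooth radial function $0\le\varphi\le1$ supported in $\{1/2<|z|<1\}$. For a finite set $\mathcal K$ of integers, put

$$\Omega_{\mathcal K}(z)=(\hat z^\top\Xi\hat z)\sum_{k\in\mathcal K}\varphi(2^kz).$$

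The spherical mean of $(\hat z^\top\Xi\hat z)(d\hat z\hat z^\top-I)$ is $2\Xi/(d+2)$. By scaling, for some $c_1>0$,

$$|\Omega_{\mathcal K}|\le1,\qquad\int\Omega_{\mathcal K}T_0=c_1|\mathcal K|\,\Xi,\qquad\int\frac{|\Omega_{\mathcal K}(z)|}{|z|^d}\,dz+\|\widehat{\Omega_{\mathcal K}}\|_{L^1}\le C|\mathcal K|. \tag{5.4}$$

### 5.2 Fourier growth of the forward map

Divide $Q$ into cells $\Delta$ of side $2^{-K}$. On each cell place a rescaled copy $\phi_\Delta$ of a fixed smooth bump, with values in $[0,1]$, support inside the cell, and mean $\bar\phi>0$. For signs $\xi=(\xi_\Delta)$, put $b_\xi=\sum_\Delta\xi_\Delta\phi_\Delta$.

A function of the signs has an expansion $f(\xi)=\sum_{\mathcal S}\hat f(\mathcal S)\prod_{\Delta\in\mathcal S}\xi_\Delta$. Write

$$\|f\|_{(n)}=\sum_{|\mathcal S|=n}|\hat f(\mathcal S)|.$$

**Lemma 5.1.** Fix $a$ and $t$. If $F$ has an estimator of range $r$ on the coefficients $a+tb_\xi$, then

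$$\|\xi\mapsto F(a+tb_\xi)\|_{(n)}\le r\max_\xi\mathbb E\binom Nn.$$

*Proof.* A query reveals at most one sign. Conditional on its internal randomness, the algorithm is a decision tree. A leaf that fixes $\ell$ signs has probability $2^{-\ell}$ under uniform signs, and its indicator has $\|\cdot\|_{(n)}=2^{-\ell}\binom\ell n$. Sum over the leaves and average over the internal randomness. ∎

**Proposition 5.2 (High-order Fourier growth).** There is $c>0$ such that the following holds for all large $K$. If $K^{-1}\le\delta\le K^{-1/2}$ and $n$ is a power of two with $2\le n\le\log_2K$, then

$$\max_{|t|\le\delta}\|\xi\mapsto F(a_*+tb_\xi)\|_{(n)}\ge K^{-1}(cK\delta)^n.$$

*Proof.* We construct a functional dominated by $\|\cdot\|_{(n)}$, evaluate it on the $n$th term of (5.2), and then isolate that term. We write $F_j$ also for the function $\xi\mapsto F_j(b_\xi)$.

*The test functional.* Take the complete binary tree with leaves $1,\ldots,n$, and attach a point $x_i\in\mathbb R^d$ to leaf $i$. For an internal node $v$, let $z_v$ be the difference between the points at the leftmost leaves of its right and left subtrees. The change of variables $(x_1,\ldots,x_n)\mapsto(x_1,(z_v)_v)$ preserves volume.

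To a node $v$ of height $i\ge1$, assign the set of levels

$$\mathcal K_v=\mathbb Z\cap\Big[\frac K4+\frac K{8i+4},\ \frac K4+\frac K{8i}\Big].$$

The height is at most $\log_2\log_2K$. For large $K$, sets belonging to different heights are at distance at least $2\sqrt K$, and $|\mathcal K_v|\ge K/(30i^2)$. There are $n2^{-i}$ nodes of height $i$, and $\sum_i2^{-i}\log(30i^2)<\infty$. Hence

$$\prod_v|\mathcal K_v|\ge c^nK^{n-1}. \tag{5.5}$$

Let $Q'$ be the concentric cube with half the side of $Q$, and put

$$\chi(x)=\mathbf 1_{Q'}(x_1)\prod_v\Omega_{\mathcal K_v}(z_v).$$

Suppose that $\chi(x)\ne0$. Then the points lie in distinct cells of $Q$. If leaves $i$ and $j$ have lowest common ancestor $v$, then

$$x_i-x_j=\pm z_v+O(2^{-\sqrt K}|z_v|). \tag{5.6}$$

This remains true when the points move within their cells, since $|z_v|\ge2^{-3K/8-1}$.

Let $\Delta(x)$ be the cell containing $x$, and define

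$$\mathcal T(f)=2^{Kdn}\int_{Q^n}\chi(x)\,\hat f(\{\Delta(x_1),\ldots,\Delta(x_n)\})\,dx.$$

By (5.6), the distance between two points determines the height of their lowest common ancestor. Any two orderings of a configuration with $\chi\ne0$ thus differ by one of the $2^{n-1}$ automorphisms of the tree. It follows that

$$|\mathcal T(f)|\le2^n\|f\|_{(n)}. \tag{5.7}$$

*The term of order $n$.* Only products of $n$ distinct signs contribute to level $n$ of $F_n$. Thus $2^{Kdn}\hat F_n(\{\Delta(x_i)\})$ equals $\bar\phi^n$ times a sum, over permutations $\pi$, of weighted cell averages of

$$\nabla v_*(x_{\pi(1)})^\top T(x_{\pi(1)},x_{\pi(2)})\cdots T(x_{\pi(n-1)},x_{\pi(n)})\nabla u_*(x_{\pi(n)}). \tag{5.8}$$

Let $v_i$ be the lowest common ancestor of $\pi(i)$ and $\pi(i+1)$. Let $v_i'$ be the lowest ancestor of $\pi(i+1)$ that has one of $\pi(1),\ldots,\pi(i)$ below it. Then $v_i$ equals $v_i'$ or lies above it. Each internal node occurs exactly once among the $v_i'$, namely when the second of its subtrees is first visited.

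Call $\pi$ *good* if $v_i=v_i'$ for every $i$. The identity permutation is good. If $\pi$ is not good, the separation of scales bounds (5.8) by

$$C^n2^{-\sqrt K}\prod_v|z_v|^{-d}. \tag{5.9}$$

If $\pi$ is good, then by (5.3), (5.6) and the evenness of $T_0$, expression (5.8) equals

$$\nabla v_*(x_1)^\top T_0(z_{v_1})\cdots T_0(z_{v_{n-1}})\nabla u_*(x_1)$$

up to an error of the form (5.9). Each variable $z_v$ occurs once here. By (5.4), integration against $\chi$ gives

$$\prod_v(c_1|\mathcal K_v|)\int_{Q'}\nabla v_*\cdot\Xi^{n-1}\nabla u_*.$$

Since $n$ is even, $\Xi^{n-1}=\Xi$. By (5.1), every good permutation contributes a main term of at least $c^n\prod_v|\mathcal K_v|$. The integrated errors total at most $n!\,C^n2^{-\sqrt K}\prod_v|\mathcal K_v|$, which is negligible because $n\le\log_2K$. With (5.5), we conclude that

$$\mathcal T(F_n)\ge c^nK^{n-1}. \tag{5.10}$$

*Terms of high order.* Apply Fourier inversion to each $\Omega_{\mathcal K_v}$ and separate real and imaginary parts. By (5.4), this writes $\chi$ as an integral of products $\prod_i\psi_i(x_i)$, with real $|\psi_i|\le1$, against a measure of total variation at most $(CK)^n$.

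In the definition of $\mathcal T$, set the integrand to zero when two cells coincide. This does not change $\mathcal T$. One product then contributes

$$\partial_{t_1}\cdots\partial_{t_n}\tilde f\Big(\sum_it_i\bar\psi_i\Big)\Big|_{t=0},$$

where $\tilde f$ is the multilinear extension of $f$ and $\bar\psi_i$ is the vector of cell averages of $\psi_i$.

For $f=F_j$, the function being differentiated has degree at most $j$ and is bounded by $C^j$ on $[-1/n,1/n]^n$. Bernstein's inequality in each variable bounds the derivative by $(jn)^nC^j$. Since $j^n\le n!\,e^j$ and $n\le\log_2K$, we obtain $|\mathcal T(F_j)|\le K^{2n}C^j$ for large $K$. For $|t|\le\delta$ we have $C|t|\le K^{-1/3}$, and so

$$\sum_{j>12n}|t|^j|\mathcal T(F_j)|\le2K^{-2n}.$$

*Extraction of the $n$th term.* A polynomial of degree at most $D$ that is bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^D$ on the unit circle, by Bernstein's lemma. Its coefficients are therefore at most $3^D$. Apply this to $\sum_{j\le12n}t^j\mathcal T(F_j)$ on $[-\delta,\delta]$. By (5.10),

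$$\max_{|t|\le\delta}\big|\mathcal T\big(\xi\mapsto F(a_*+tb_\xi)\big)\big|\ge3^{-12n}c^n\delta^nK^{n-1}-2K^{-2n}.$$

Since $\delta\ge1/K$, the second term is at most half the first for large $K$. Inequality (5.7) completes the proof. ∎

### 5.3 Necessity of the log-Hölder condition

The preceding results give hard inputs at each scale. A category argument yields single inputs on which the cost has no exponential tail.

Let $\mathcal B$ be the completion of $C^\infty(\mathbb T)$ in the norm

$$\|f\|_\omega=\|f\|_\infty+\sup_{x\ne x'}\frac{|f(x)-f(x')|}{\omega(|x-x'|)}.$$

Put $\mathcal O=\{a\in\mathcal B:\|a-1\|_\omega<1/2\}$. Every $a\in\mathcal O$ gives an element of $\mathbb X_\omega$.

**Theorem 5.3 (No fast coin below the threshold).** Consider any estimator of bounded range for $F$ on $\mathcal O$.

1. If (1.1) fails, the set of $a\in\mathcal O$ for which $N$ has an exponential tail is meager. In particular, it is not all of $\mathcal O$.
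2. Suppose that $\omega(t)\ge c\,(\log(1/t))^{-\beta}$ near zero, with $0<\beta<1$. If $n>\max\{2,(1-\beta)^{-1}\}$ is a power of two, then $\mathbb EN^n=\infty$ outside a meager set.

*Proof.* Let $r$ be the range. The sets $\mathcal O_j=\{a\in\mathcal O:\mathbb E_ae^{N/j}\le j\}$ are Borel, and they cover all inputs with an exponential tail. Suppose that some $\mathcal O_j$ is not meager. By the Baire property, it is comeager in a ball contained in $\mathcal O$.

We may take the center $a_*$ of this ball to be smooth and constant near some point. Indeed, flattening a smooth function on a ball of radius $t$ changes it by $O(t/\omega(t))$ in $\mathcal B$. This tends to zero, by concavity and the failure of (1.1). Let $2\varrho$ be the radius of the ball about $a_*$.

Concavity also gives $\|b_\xi\|_\omega\le C/\omega(2^{-K})$. Put

$$\delta=\min\{K^{-1/2},\ c\varrho\,\omega(2^{-K})\},$$

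with $c$ so small that $\|\delta b_\xi\|_\omega<\varrho$. Since (1.1) fails, $K\delta\to\infty$ along a sequence of scales.

Fix such a $K$ and fix $|t|\le\delta$. There are finitely many sign vectors. For a comeager set of $a$ within distance $\varrho$ of $a_*$, all the coefficients $a+tb_\xi$ therefore lie in $\mathcal O_j$. Since $\binom Nn\le j^ne^{N/j}$, Lemma 5.1 gives

$$\|\xi\mapsto F(a+tb_\xi)\|_{(n)}\le rj^{n+1}.$$

The map $F$ is continuous on $\mathcal O$, because solutions depend continuously on $a$ in $H^1$ and are uniformly Hölder continuous. The bound thus holds at $a=a_*$.

Choose a power of two $n$ with $\frac12\log_2K<n\le\log_2K$. Then $K^{-1}\ge4^{-n}$, and Proposition 5.2 gives $(cK\delta/4)^n\le rj^{n+1}$. This contradicts $K\delta\to\infty$ and proves part 1.

For part 2, keep $n$ fixed and repeat the argument with $\mathcal O_j=\{a:\mathbb E_aN^n\le j\}$. It gives $K^{-1}(cK\delta)^n\le rj$. But $K\delta\ge cK^{\min\{1/2,1-\beta\}}$, so the left side is unbounded. ∎

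### 5.4 Independent coefficient coins

Poisson killing needs only independent coins for the values of the potential. Corollary 4.6 instead uses a common random term at two nearby points. The last result shows that independent coins are not enough for a diffusion coefficient, however smooth it is.

**Theorem 5.4 (Infinite mean work under coin access).** Suppose that a query at $x$ returns only an independent $\operatorname{Bernoulli}(a(x)/2)$ variable. Consider an algorithm with bounded output. Assume that, for every smooth $b$ and all sufficiently small $|t|$, it terminates almost surely on $1+tb$ and is unbiased for $F(1+tb)$. Then $\mathbb EN=\infty$ at $a\equiv1$.

*Proof.* Use Section 5.1 with $a_*=1$. Expectations refer to this coefficient, under which the answers at the query points $x_i$ are fair signs $\xi_i$. Suppose that $\mathbb EN<\infty$.

For smooth $b$ supported in $Q$, the likelihood ratio of the transcript under $1+tb$ is $\ell_t=\prod_{i\le N}(1+t\xi_ib(x_i))$. For small $|t|$ we have $\mathbb E\ell_t=1$ and $F(1+tb)=\mathbb E[Y\ell_t]$. As $t\to0$,

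$$D_t:=\frac{\ell_t+\ell_{-t}-2}{t^2}\longrightarrow D_0:=\sum_{i\ne j}\xi_i\xi_jb(x_i)b(x_j).$$

The inequality $\ell_t+\ell_{-t}\ge2(\ell_t\ell_{-t})^{1/2}$ gives $D_t\ge-2N\|b\|_\infty^2$. Optional stopping gives $\mathbb ED_0=0$ and $\mathbb E|D_0|\le2\|b\|_\infty^2\mathbb EN$. Since $\mathbb ED_t=0$, Scheffé's lemma applied to $D_t+2N\|b\|_\infty^2$ shows that $D_t\to D_0$ in $L^1$. By (5.2),

$$-2F_2(b)=\mathbb E[YD_0]. \tag{5.11}$$

Fix a nonzero smooth $\psi$ supported in $Q$. With $\mathcal K=\mathbb Z\cap[K/2,K]$, put

$$H(x,x')=\psi(x)\,\Omega_{\mathcal K}(x-x')\,\psi(x').$$

Fourier inversion writes $H$ as a signed integral of kernels $b\otimes b$, where $b$ is $\psi$ times a sine or a cosine. The integral converges absolutely in every $C^k$ norm, so we may integrate (5.11). As $H$ vanishes near the diagonal, (5.1), (5.3) and (5.4) give, for large $K$,

$$cK\le\mathbb E\Big|\sum_{j\le N}\xi_jZ_{j-1}(x_j)\Big|,\qquad Z_j(x)=\sum_{i\le j}\xi_iH(x_i,x). \tag{5.12}$$

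We bound the right side by a martingale argument of the kind used for Fourier growth by Girish et al. (2021). Let $\|Z\|_*$ be the $L^K$ norm of $(Z,2^{-K}\nabla Z)$, regarded as a scalar function on $d+1$ copies of $\mathbb T$. Sobolev's inequality on cubes of side $2^{-K}$ gives $\|Z\|_\infty\le C\|Z\|_*$. Also $\|H(x,\cdot)\|_*\le C$.

For $p\ge2$, we have (Ball et al., 1994)

$$\tfrac12\big(\|f+g\|_p^2+\|f-g\|_p^2\big)\le\|f\|_p^2+(p-1)\|g\|_p^2.$$

Applying this to each increment, and then using Doob's inequality, gives

$$\mathbb E\max_{j\le N}\|Z_j\|_\infty^2\le CK\,\mathbb EN.$$

By the Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities, the right side of (5.12) is at most

$$C\,\mathbb E\Big[\sqrt N\max_{j\le N}\|Z_j\|_\infty\Big]\le C\sqrt K\,\mathbb EN.$$

This contradicts (5.12) as $K\to\infty$. ∎

## 6 Conclusion

For scalar divergence-form equations in dimension at least two, the log-Hölder condition is necessary and sufficient for exact forward coins with exponential query tails. It is also necessary and sufficient for exact posterior sampling, with such tails, under every prior on the coefficient class. Likelihood-coin thinning therefore extends to unknown diffusion coefficients and sign-changing potentials. Finite mean work, however, requires more than independent coins for the values of the diffusion coefficient.

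Several questions remain open. We have not determined the moduli for which a coin of finite mean cost exists under point evaluation. The posterior lower bound does not cover samplers designed for one known prior. Finally, the construction uses that $a$ is scalar, and anisotropic coefficients would need a different treatment of each window.

## Appendix A. Localized projections

*Proof of Lemma 4.1.* Use the real, periodized tensor-product Meyer wavelets (Meyer, 1992). Together with the constant function, they form an orthonormal basis of $L^2(\mathbb T)$. The generating wavelets are Schwartz functions, and the wavelets of level $k$ have frequencies in $2^k/3\le|\zeta|_\infty\le2^{k+2}/3$. Let $Q_k$ project onto level $k$, with the constants included in $Q_0$.

The map

$$\mathcal Jf=\big(\nabla(1-\Delta)^{-1/2}f,\ (1-\Delta)^{-1/2}f\big)$$

is an isometry from $L^2$ onto $\mathcal H$. Put $P_k=\mathcal JQ_k\mathcal J^*$.

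After rescaling by $2^k$, the symbol of $\mathcal J$ is

$$(2\pi i\zeta,\ 2^{-k})\,(4^{-k}+4\pi^2|\zeta|^2)^{-1/2}.$$

On the Fourier support of the generating wavelets, all its derivatives are bounded uniformly in $k$, and those of its last component are $O(2^{-k})$. Thus $\mathcal J$ maps each wavelet to the periodization of a function $2^{kd/2}\Psi(2^kx-n)$. Here $\Psi$, and $2^k$ times its last component, lie in a bounded set of Schwartz functions. Summing over the translations gives, for every $\ell$,

$$|P_k(x,x')|+2^{-k}|\nabla_{x,x'}P_k(x,x')|\le C_\ell2^{kd}(1+2^k|x-x'|)^{-\ell},$$

with an extra factor $2^{-k}$ in the last row and column. This proves part 1.

Summing over $k\in I$ bounds the kernel of $P_I$ by $C|x-x'|^{-d}$ and its gradient by $C|x-x'|^{-d-1}$. Its $L^2$ norm is at most one. The Calderón–Zygmund theorem bounds the $L^p$ norm of such an operator by $Cp$ for $p\ge2$ (Grafakos, 2014). This proves part 2.

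Let $\Phi_K$ be the Fourier multiplier obtained by dilating a fixed smooth even cutoff, so that it equals one for $|\zeta|_\infty\le2\cdot2^K$ and zero for $|\zeta|_\infty\ge3\cdot2^K$. Then $\Phi_KP_k=P_k$ for $k\le K$, and $P_k\Phi_K=0$ for $k\ge K+4$. Define

$$\mathcal R_K=(I-P_{K+1}-P_{K+2}-P_{K+3})\Phi_K.$$

The kernel bound and the first two identities in part 3 follow. The range of $\mathcal R_K$ has frequencies at most $2^{K+4}$ and is annihilated by every $P_k$ with $k>K$. Hence $\mathcal R_{K'}$ fixes it when $K'\ge K+3$. ∎
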